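\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}{Construction}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\der}{\Longrightarrow}
\newcommand{\eqdef}{\triangleq}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Thresholds for the Coding Capacity of\\ Rearranged and Noisy Duplication-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $q$-ary codes that correct any number of duplications, where the copy follows its source and may be rearranged, complemented, or separated from it by a spacer, according to finitely many fixed rules. We determine the coding capacity whenever the rules have a common length $k$. The code size is bounded if some rule displaces one of the last $\lceil k/2\rceil$ letters of the copy. Otherwise, for $q\geq 3$ and rules without complements, the capacity is at least $\log_q(q-1)$. The proof reduces these channels to noisy duplications such as $v\to vzv$, with $\abs{v}=j$ and an arbitrary filler $z$, and we construct optimal codes when $\abs{z}$ is fixed. For $q\geq3$ and a finite set of positive filler lengths, the code size is bounded exactly when the sum of these lengths exceeds $j$. For every $q\geq2$, when all fillers of length at most $\rho$ are allowed, the threshold for positive capacity is $\rho=\sqrt{2j}+O(1)$.
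\end{abstract}

\section{Introduction}

Data written into the genome of a living organism~\cite{Shi17} is copied whenever the cell divides, and copying errors accumulate for as long as the data is kept. Among these errors are duplications, which add to the string a possibly altered copy of one of its parts. Later duplications act on the material created by earlier ones. It is therefore natural to ask for codes that withstand any number of them, and for the best asymptotic rate of such codes, the \emph{coding capacity}.

String-duplication systems were defined in~\cite{FarSchBru16}. Jain, Farnoud, Schwartz, and Bruck~\cite{Jai17} found optimal codes for tandem duplications of a fixed length $k$, and their rate tends to $1$ with $k$. Yohananov and Schwartz~\cite{YohSch} proved that the opposite happens when the copy is reversed, with or without complementing: for every $k\geq 2$, the number of codewords is bounded by a constant. These results leave open which property of a duplication decides between the two outcomes. Consider, for instance, the rules illustrated by
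\[
\mathsf{ACGT}\der\mathsf{ACGT}\,\underline{\mathsf{CAGT}},\qquad
\mathsf{ACGT}\der\mathsf{ACGT}\,\underline{\mathsf{AGCT}},\qquad
\mathsf{ACGT}\der\mathsf{ACGT}\,\underline{\mathsf{ACG}}.
\]
The first exchanges the first two letters of the copy, the second exchanges the middle two, and the third places an exact copy after a one-letter spacer. We shall see that the first has coding capacity $\log_4 3$, while the other two admit only a bounded number of codewords.

Earlier positive results for altered copies restrict the number of altered copies or their interaction. Codes for any number of exact duplications together with one noisy duplication appear in~\cite{TanYeh20,TanFar}. Sun and Ge~\cite{SunGe} correct any number of long reversed duplications, provided that these are disjoint. Bounds and constructions for a limited number of reversed duplications are given in~\cite{Len19,BenSch22,SunGe,Zab}. For exact tandem duplications of several lengths, see~\cite{Jai17,Kov,YuSch}. In the present work every copy may be altered, and the errors may overlap and nest without restriction.

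We consider all rules in which the inserted letters are copies, possibly complemented, of distinct letters at fixed distances to the left of the insertion point. The decisive parameter is the number $j$ of letters at the \emph{end} of the copy that every rule takes from the same places as a tandem duplication would. There are three main results.

\begin{enumerate}
\item \emph{A fixed rearrangement costs as much as arbitrary noise.} Suppose the rules have a common length, or that each of them displaces some letter. Then the capacity does not change if an adversary may overwrite all but the last $j$ letters of each copy (Theorem~\ref{th:reduction}). Without complements, the resulting error is $v\der vzv$, where $\abs{v}=j$ and the \emph{filler} $z$ is arbitrary.

\item \emph{For one length $k$, the threshold is at $j=k/2$.} We find the exact capacity of every finite set of rules of length $k$, and construct codes that are optimal for the noisy channel (Theorem~\ref{th:capacity} and Corollary~\ref{cor:half}). The capacities found in~\cite{YohSch}, and the fixed-length capacity found in~\cite{Jai17}, belong to the extreme cases $j=0$ and $j=k$.

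\item \emph{For several lengths, the filler lengths add up.} The code size for $v\der vzv$ is bounded if the sum of the permitted filler lengths exceeds $j$. When these lengths are positive, the condition is also necessary for $q\geq 3$, and for every $q\geq 2$ the capacity is positive once $j$ is at least their sum plus the largest of them (Corollary~\ref{cor:half} and Theorems~\ref{th:collapse} and~\ref{th:positive}). For fillers of all lengths up to $\rho$, the threshold is $\rho=\sqrt{2j}+O(1)$, and explicit codes have rate tending to $1$ when $\rho=o(\sqrt j)$ (Corollary~\ref{cor:sqrt}).
\end{enumerate}

Table~\ref{tab:summary} lists the main cases. Section~\ref{sec:pre} defines the channels, and Section~\ref{sec:red} proves the reduction to noisy duplication. Sections~\ref{sec:one} and~\ref{sec:many} treat one length and several lengths, respectively. Section~\ref{sec:conc} describes what remains open.

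\begin{table}[t]
\centering
\caption{Results for channels without complements. Here $K$ is the set of insertion lengths, $E=\sum_{k\in K}(k-j)$, $h=\max K-j$, and $\lambda$ is given by an explicit finite graph. ``Bounded'' refers to the code size, and implies capacity $0$.}
\label{tab:summary}
\medskip
\small
\begin{tabular}{llll}
\toprule
Channel & Condition & Result & Location\\
\midrule
Rules of one length $k$ & $j<k/2$ & bounded & Corollary~\ref{cor:half}\\
 & $j=k/2$ & capacity $\log_q(q-1)$ & \\
 & $j>k/2$, $(q,k)\neq(2,1)$ & capacity $\log_q\lambda>0$ & \\
\midrule
Displacing rules, $\abs{K}\geq 2$ & $E>j$ & bounded & Corollary~\ref{cor:many}\\
 & $E\leq j$, $q\geq 3$ & unbounded & \\
 & $E+h\leq j$ & positive capacity & \\
\midrule
$v\der vzv$, $\abs{v}=j$, $\abs{z}\leq\rho$ & $\binom{\rho+1}{2}>j$ & bounded & Corollary~\ref{cor:sqrt}\\[2pt]
\quad($j,\rho\geq1$) & $\binom{\rho+3}{2}\leq j$ & positive capacity & \\[2pt]
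 & $\rho=o(\sqrt j)$, $j\to\infty$ & capacity $1-o(1)$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:pre}

Our alphabet is $\Z_q=\{0,\dots,q-1\}$, $q\geq 2$. If complements are used, then $q$ is even and $a\mapsto\overline a$ is an involution without fixed points. We write $a\approx b$ when $b\in\{a,\overline a\}$. In a string $x=x_0\dots x_{n-1}$, the letter $x_p$ has \emph{position} $p$ and \emph{depth} $n-1-p$. The letter of depth $d$ is denoted by $x[d]$, so $x[0]$ is the last letter.

\begin{definition}
A \emph{duplication rule} $T$ of length $k\geq1$ consists of an injective map $\varphi:\{0,\dots,k-1\}\to\Z_{\geq0}$ and maps $\sigma_0,\dots,\sigma_{k-1}$, each of which is the identity or the complement. For a string $u$ with $\abs{u}>\max\varphi$, define $T(u)\in\Z_q^k$ by
\[
T(u)[d]\eqdef\sigma_d\bigl(u[\varphi(d)]\bigr),\qquad 0\leq d<k.
\]
A step of $T$ is $uw\der u\,T(u)\,w$, for any string $w$.
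\end{definition}

Let $j(T)$ be the least $d$ with $\varphi(d)\neq d$. Let $j'(T)$ be the least $d$ for which $\varphi(d)\neq d$ or $\sigma_d$ is the complement. In both cases the value is $k$ if there is no such $d$. We call $T$ \emph{displacing} if $j(T)<k$.

\begin{example}
Tandem duplication has $\varphi(d)=d$, and hence $j(T)=k$. Palindromic and reverse-complement duplication have $\varphi(d)=k-1-d$, and hence $j(T)=0$ for $k\geq2$. A spacer of length $c\geq1$ between source and copy adds $c$ to $\varphi$, and always gives $j(T)=0$. The three rules in the introduction have $j(T)=2,1,0$.
\end{example}

The \emph{parameters} of a finite non-empty set of rules $\cT$ are its set of lengths $K$, and
\[
j\eqdef\min_{T\in\cT}j(T),\qquad j'\eqdef\min_{T\in\cT}j'(T).
\]
We call $\cT$ \emph{regular} if some displacing rule attains $j$, or if $K=\{j\}$. Every set of rules of a common length is regular, and so is every set of displacing rules.

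\begin{definition}
Let $K$ be a finite non-empty set of positive integers, and let $0\leq j'\leq j\leq\min K$. For strings of length at least $j$, write $u\asymp v$ if $u[d]=v[d]$ for $d<j'$, and $u[d]\approx v[d]$ for $j'\leq d<j$. The \emph{noisy channel} $\cN(K,j,j')$ has the steps
\[
uw\der uyw,\qquad\text{where }\abs{u}\geq j,\quad\abs{y}\in K,\quad y\asymp u.
\]
We abbreviate $\cN(K,j,j)$ to $\cN(K,j)$. This channel replaces a factor $v$ of length $j$ by $vzv$, where $\abs{z}+j\in K$.
\end{definition}

If $\cT$ has parameters $K,j,j'$, then each step of $\cT$ is a step of $\cN(K,j,j')$.

In any channel $\mathcal C$, we write $x\der^*y$, and call $y$ a \emph{descendant} of $x$, if zero or more steps lead from $x$ to $y$. A \emph{code} is a subset of $\Z_q^n$ in which no two distinct strings have a common descendant. Its largest size is $A(n;\mathcal C)$, and the coding capacity is
\[
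R(\mathcal C)\eqdef\limsup_{n\to\infty}\frac1n\log_qA(n;\mathcal C).
\]
Constants in estimates as $n\to\infty$ may depend on $q$ and on the channel.

Note that $u\asymp v$ implies $uw\asymp vw$, and that $y\asymp u$ implies $uy\asymp u$. Thus, in a noisy channel, every descendant $u'$ of a string $u$ with $\abs{u}\geq j$ satisfies $u'\asymp u$.

\begin{lemma}
\label{lem:equiv}
In a noisy channel, having a common descendant is an equivalence relation.
\end{lemma}

\begin{proof}
Consider two steps from $uvw$, one inserting $y$ after $u$, and one inserting $y'$ after $uv$, where $v$ may be empty. Since $uyv\asymp uv$, both results lead to $uyvy'w$ in one step. By induction on the lengths of the derivations, any two descendants of a string have a common descendant. Transitivity follows.
\end{proof}

Hence $A(n;\cN)$ is the number of equivalence classes that meet $\Z_q^n$. We call these classes \emph{$\cN$-classes}, and consider them only for strings of length at least $j$.

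\section{From Fixed Rules to Noisy Duplication}
\label{sec:red}

Throughout this section $\cT$ is regular, with parameters $K,j,j'$, and $\cN=\cN(K,j,j')$. Derivations are in $\cT$ unless stated otherwise. We show that $\cT$ can imitate $\cN$ by fetching the letters of the noise from earlier parts of the string. Moving a letter towards the end by repeated duplications is an idea of~\cite[Lemma 2]{BenSch22}, and it was used in~\cite{YohSch} to produce a prescribed suffix and to synchronize two derivations. Here we must also respect the last $j$ letters and handle nested insertions.

Let $g\eqdef\gcd K$, and let $m$ be one more than the largest value of $\varphi$ in any rule. Then $m\geq\max K$, and every rule may be applied after any prefix of length at least $m$. A string is \emph{long} if its length is at least $2m$. For a long string $u$, let $\Omega(u)$ be the smallest subset of $\Z_q\times\Z_g$ that contains $(u_p,p)$ for $m\leq p<\abs{u}$, and is closed under the maps
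\begin{equation}
\label{eq:maps}
(a,\theta)\longmapsto(\sigma_d(a),\,\theta+\varphi(d)-d),
\end{equation}
for all rules and all $d$. Second coordinates are always taken modulo $g$. The maps are permutations of a finite set, so $\Omega(u)$ is closed under their inverses too. We use three facts.

\begin{itemize}
\item[(F1)] Insertions preserve the position of each letter modulo $g$, and decrease neither its position nor its depth. Thus $\Omega(u)\subseteq\Omega(u')$ if $u\der^*u'$.
\item[(F2)] If $(a,\theta)\in\Omega(u)$, then some descendant of $u$ has the letter $a$ in a position $p\geq m$ with $p\equiv\theta$. Indeed, to realize~\eqref{eq:maps} on a given letter, duplicate at the end until its depth is at least $\varphi(d)$, and then apply the rule with the insertion point $\varphi(d)$ letters after it.
\item[(F3)] If $j'<j$, then $\Omega(u)$ is closed under $(a,\theta)\mapsto(\overline a,\theta)$. This is~\eqref{eq:maps} for $d=j'$ and a rule attaining $j'$.
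\end{itemize}

\begin{definition}
A string $z$ \emph{fits} a long string $u$ if, for every $d<\abs{z}$, we have $(z[d],\abs{u}-1-d)\in\Omega(u)$, and moreover $z[d]=u[d]$ when $d<j'$, and $z[d]\approx u[d]$ when $j'\leq d<j$.
\end{definition}

A string that fits $u$ also fits every descendant of $u$.

\begin{lemma}
\label{lem:suffix}
If $u$ is long, $z$ fits $u$, and $\abs{z}\leq m$, then some descendant of $u$ ends with $z$.
\end{lemma}

\begin{proof}
Applying a rule of length $k$ to $x$, with $c$ letters to the right of the insertion point, gives a string $\tilde x$ with
\begin{equation}
\label{eq:effect}
\tilde x[d]=x[d]\quad(d<c),\qquad \tilde x[c+d]=\sigma_d\bigl(x[c+\varphi(d)]\bigr)\quad(0\leq d<k).
\end{equation}
We call this applying the rule \emph{at $c$}. We use induction on $\abs{z}$, for all $u$ simultaneously. The empty string is trivial, so write $z=az'$ with $\abs{z'}=\ell$.

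\textbf{Case 1:} $\ell<j$. Take a descendant $u'$ that ends with $z'$. As $u'\asymp u$, either $u'[\ell]=a$ and we are done, or $\ell\geq j'$ and $u'[\ell]=\overline a$. In the latter case apply a rule attaining $j'$ at $\ell-j'$, which is legal since $u'$ is long. By~\eqref{eq:effect}, this preserves the last $\ell$ letters and complements the letter of depth $\ell$.

\textbf{Case 2:} $\ell\geq j$. Then $m>j$, which excludes $K=\{j\}$. By regularity, a displacing rule $T$ attains $j$. Its map $\varphi$ is injective and fixes $0,\dots,j-1$, so $\Delta\eqdef\varphi(j)-j>0$.

For an even $\nu\geq j$, consider applying $T$ at $\ell-j+i\Delta$ for $i=\nu-1,\dots,1,0$, in this order. By~\eqref{eq:effect}, step $i$ copies the letter of depth $\ell+(i+1)\Delta$ to depth $\ell+i\Delta$, through $\sigma_j$. The whole sequence therefore carries the letter of depth $\ell+\nu\Delta$ unchanged to depth $\ell$. Its only effect on the last $\ell$ letters is to complement those whose depths lie in a certain set $Z$. All depths in $Z$ are at least $j'$, and $Z$ is empty if $j'=j$. Steps with $i\geq j$ do not affect the last $\ell$ letters, so $Z$ does not depend on $\nu$.

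Let $z''$ be $z'$ complemented at the depths in $Z$. It fits $u$ by (F3). By (F2) and further duplications at the end, pass to a descendant with a marked letter $a$ whose position is at least $m$, and whose depth is at least $\ell$ and congruent to $\ell$ modulo $g$. By induction, pass to a further descendant that ends with $z''$. The marked letter now has some depth $D\geq\ell$ with $D\equiv\ell\pmod g$.

Choose a multiple $\nu\geq j$ of $2g$ so large that $\ell+\nu\Delta-D$ is a sum of elements of $K$. Applying rules of these lengths at $\ell$ keeps the suffix $z''$ and moves the marked letter to depth $\ell+\nu\Delta$. The $\nu$ steps above now produce the suffix $az'$. All these insertions are to the right of the marked letter, and so are legal.
\end{proof}

\begin{lemma}
\label{lem:tour}
Every long string $u$ has a descendant $\hat u$ such that
\[
uw\der^*\hat u\,y\,w
\]
for every string $w$, and every $y$ that fits $u$ and has $\abs{y}\in K$.
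\end{lemma}

\begin{proof}
Fix such a $y$ and a rule $T$ of length $\abs{y}$. Define $z\in\Z_q^m$ by $z[\varphi(d)]=\sigma_d(y[d])$, filling the other depths with letters permitted by $\Omega(u)$. This is possible since every residue occurs in $\Omega(u)$. The string $z$ fits $u$, because $\Omega(u)$ is closed under the inverses of~\eqref{eq:maps}, $\varphi(d)=d$ for $d<j$, and $\sigma_d$ is the identity for $d<j'$. By Lemma~\ref{lem:suffix}, every descendant of $u$ has a descendant $u'$ with $T(u')=y$.

There are finitely many $y$, so a single derivation $u\der^*\hat u$ passes through such a $u'$ for each of them. Perform this derivation on the prefix of $uw$. On reaching the string $u'$ that belongs to the desired $y$, insert $y$ after $u'$, and then complete the derivation $u'\der^*\hat u$ to the left of $y$.
\end{proof}

The string $\hat u$ does not depend on $y$. This lets two different noisy derivations be imitated with the same outcome. Call $w$ \emph{available after $u$} if $(w_p,\abs{u}+p)\in\Omega(u)$ for all $p<\abs{w}$.

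\begin{lemma}
\label{lem:sync}
Let $u$ be long, let $v\asymp u$ with $\abs{v}=j$, and let $w,w'$ be available after $u$. If $vw$ and $vw'$ are in the same $\cN$-class, then $uw$ and $uw'$ have a common descendant in $\cT$.
\end{lemma}

\begin{proof}
Let $vW$ be a common descendant in $\cN$. We first arrange that $W$ is available after $u$. In both derivations, assign residues to positions so that the first position after $v$ has residue $\abs{u}$. For each $\theta$ fix $(b_\theta,\theta)\in\Omega(u)$, and replace every letter $a$ of residue $\theta$ with $(a,\theta)\notin\Omega(u)$ by $b_\theta$. This changes none of $v,w,w'$, where for $v$ we use (F3) if $j'<j$. A noisy step only compares letters of equal residue. The replacement preserves equality of such letters and, when $j'<j$, also the relation $\approx$. Both derivations thus remain valid.

Define $u^{(0)}\eqdef u$ and $u^{(p+1)}\eqdef\hat u^{(p)}W_p$, with $\hat u^{(p)}$ given by Lemma~\ref{lem:tour}. By induction,
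\begin{equation}
\label{eq:inv}
u^{(p)}\asymp vW_0\dots W_{p-1},\qquad\abs{u^{(p)}}\equiv\abs{u}+p\pmod g,\qquad\Omega(u^{(p)})\supseteq\Omega(u).
\end{equation}
We show that $uw\der^*u^{(\abs{W})}$. The same argument applies to $w'$, and proves the lemma.

Call the strings inserted in the noisy derivation from $vw$ \emph{blocks}. Each letter of $W$ belongs to $w$ or to one block. Let $z^{(p)}$ be the subsequence of $W_pW_{p+1}\dots$ formed by the letters of $w$ and of the blocks that start before index $p$ in $W$. Then $z^{(0)}=w$ and $z^{(\abs{W})}$ is empty. It suffices to prove
\[
u^{(p)}z^{(p)}\der^*u^{(p+1)}z^{(p+1)}.
\]
If no block starts at $p$, then $z^{(p)}=W_pz^{(p+1)}$, and we use $u^{(p)}\der^*\hat u^{(p)}$.

Suppose a block $y$ starts at $p$. Any other letter lying between two letters of $y$ belongs to a later block, which starts after $p$. Hence $yz^{(p)}=W_pz^{(p+1)}$. When $y$ was inserted, it was related by $\asymp$ to the prefix before it, and this prefix became $vW_0\dots W_{p-1}$ through noisy steps. The letters of $y$ kept their residues, and $W$ is available after $u$. By~\eqref{eq:inv}, $y$ fits $u^{(p)}$. Lemma~\ref{lem:tour} gives $u^{(p)}z^{(p)}\der^*\hat u^{(p)}yz^{(p)}=u^{(p+1)}z^{(p+1)}$.
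\end{proof}

\begin{theorem}
\label{th:reduction}
Let $\cT$ be regular with parameters $K,j,j'$, and let $\cN=\cN(K,j,j')$. Then
\[
R(\cT)=R(\cN),
\]
and $A(n;\cT)$ is bounded if and only if $A(n;\cN)$ is bounded. Moreover, if $A(n;\cN)\leq n^{O(1)}\lambda^n$ for some $\lambda\geq1$, then $A(n;\cT)\leq n^{O(1)}\lambda^n$.
\end{theorem}

\begin{proof}
Each step of $\cT$ is a step of $\cN$, so $A(n;\cT)\geq A(n;\cN)$.

For the other direction, let $x\in\Z_q^n$, $n\geq2m$. Mark each position $p\geq2m$ for which $(x_p,p)\notin\Omega(x_0\dots x_{p-1})$. The set $\Omega$ grows exactly at the marked positions, so their number $c$ is at most $qg$. Write
\[
x=x'\,w^{(0)}a_1w^{(1)}\dots a_cw^{(c)},
\]
where $\abs{x'}=2m$ and the $a_i$ are the marked letters. Let $v^{(i)}$ be the $j$ letters before $w^{(i)}$. The \emph{profile} of $x$ consists of $x'$, the letters $a_i$, and the $\cN$-classes of the strings $v^{(i)}w^{(i)}$. These classes determine the $v^{(i)}$, since the first $j$ letters of a string never change.

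Two strings with the same profile have a common descendant. Indeed, suppose their prefixes before the $i$-th segments have a common descendant $u$, as is the case for $i=0$. Then $u\asymp v^{(i)}$, and by (F1) both segments are available after $u$. Lemma~\ref{lem:sync} gives a common descendant of the prefixes that include these segments. We append $a_{i+1}$ and continue.

Counting profiles gives
\[
A(n;\cT)\leq q^{2m}\sum_{c=0}^{qg}q^c\sum_{n_0+\dots+n_c=n-2m-c}\ \prod_{i=0}^cA(n_i+j;\cN).
\]
There are polynomially many terms, each with a bounded number of factors. This proves the last claim, and taking $\lambda=q^{R(\cN)+\delta}$ with $\delta\downarrow0$ gives $R(\cT)\leq R(\cN)$.

Finally, suppose $A(n;\cN)\leq B$ for all $n$, and fix $k\in K$. A class that contains a string of length $n$ contains one of length $n+k$. Hence there are at most $kB$ classes altogether, and the number of profiles is bounded.
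\end{proof}

\section{Duplications of a Single Length}
\label{sec:one}

We now solve the channel $\cN=\cN(\{k\},j,j')$. As in the tandem case~\cite{Jai17}, we attach a unique root to every string. Deleting copies is no longer enough for this, and we also need certain substitutions. Our choice of them was guided by the normal form in graph products of groups~\cite{Gre90}, though the proof does not use that theory.

\subsection{Roots}

Put $r\eqdef k-j$ and $s\eqdef k-j'$. For $0\leq i<k$ define an equivalence relation on letters by
\[
a\sim_ib\iff\begin{cases}\text{always}&i<r,\\ a\approx b&r\leq i<s,\\ a=b&s\leq i.\end{cases}
\]
These relations become finer as $i$ grows. Prepend $r$ dummy letters to every string. Strings then have length at least $k$, and a step inserts, after a factor $v$ of length $k$, any $y\in\Z_q^k$ with $y_i\sim_iv_i$ for all $i$. The values of the dummy letters have no influence on the possible steps. We use this padded form throughout the subsection.

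For $1\leq\ell\leq k$, a position $p\geq k$ of $x$ is \emph{$\ell$-open} if $p+\ell\leq\abs{x}$ and
\[
x_{p+i}\sim_ix_{p+i-k}\qquad\text{for }0\leq i<\ell.
\]
Thus the $\ell$ letters starting at $p$ could be the beginning of a noisy copy. We call $p$ a \emph{repeat} if $x_p=x_{p-k}$.

\begin{definition}
The following operations are called \emph{reductions}.
\begin{itemize}
\item $D(b)$: if $b,\dots,b+k-1$ are all repeats, delete these $k$ letters.
\item $S(p,\ell)$: if $p$ is $\ell$-open, replace $x_p$ by $x_{p-k}$ when $x_p\sim_{k-\ell}x_{p-k}$, and otherwise by the smallest letter in the $\sim_{k-\ell}$-class of $x_p$.
\end{itemize}
A string is \emph{irreducible} if no reduction changes it.
\end{definition}

\begin{example}
Let $q=4$, $k=2$, and $r=s=1$. In $01232$, position $3$ is $2$-open. The reduction $S(3,2)$ gives $01212$, and $D(3)$ then gives the irreducible string $012$.
\end{example}

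\begin{lemma}
\label{lem:moves}
Reductions preserve the $\cN$-class. If $p$ is $k$-open in $x$, then a sequence of reductions deletes $x_p\dots x_{p+k-1}$ and changes nothing else.
\end{lemma}

\begin{proof}
The reduction $D(b)$ undoes a step. Suppose $S(p,\ell)$ writes the letter $a$. In $x$, insert after position $p+\ell-1$ a copy of the $k$ letters ending there, with $x_p$ replaced by $a$. This is a legal step, since $x_p$ has index $k-\ell$ in the copy. The result is
\[
x_0\dots x_{p-1}\ \underline{x_p\dots x_{p+\ell-1}\,x_{p+\ell-k}\dots x_{p-1}}\ a\,x_{p+1}x_{p+2}\dots.
\]
As $p$ is $\ell$-open, the underlined factor is a legal copy of the $k$ letters before it. So this string is also a descendant of the reduced string.

For the second claim, apply $S(p+i,k-i)$ for $i=k-1,\dots,0$. Each of these is applicable and makes $p+i$ a repeat. Then apply $D(p)$.
\end{proof}

\begin{lemma}
\label{lem:root}
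Every sequence of non-trivial reductions starting from $x$ has length $O(\abs{x}^2)$. All maximal such sequences end in the same string.
\end{lemma}

\begin{proof}
Give a position $p\geq k$ weight $w_p=0$ if it is a repeat. Give it weight $2$ if $r<s$, $x_p\not\approx x_{p-k}$, and $x_p>\overline{x_p}$. Otherwise give it weight $1$. A non-trivial $S(p,\ell)$ lowers $w_p$, and the only other weight it can change is $w_{p+k}$. If $w_{p+k}$ rises from $0$ to $2$, then the old $x_p$ is the larger letter of its pair and the new letter lies outside that pair, so $w_p$ falls from $2$ to $0$. Thus $w_{p+k}$ never rises by more than $w_p$ falls, and $\sum_pw_p(\abs{x}-p)$ strictly decreases. A deletion preserves the pair $(x_p,x_{p-k})$ at every surviving position. It therefore does not increase the sum, and it shortens the string. This proves the first claim.

By Newman's lemma~\cite{New42}, a terminating rewriting system has unique normal forms if any two single reductions of a string can be continued to a common string. To check this condition, note that $S(p,\ell)$ preserves every valid relation $x_p\sim_ix_{p-k}$, and every valid relation $x_{p+k}\sim_ix_p$ with $i\leq k-\ell$.

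\textbf{Case 1:} $S(p,\ell)$ and $S(p',\ell')$, with $p'=p+c$, $c\geq0$. If $c=0$ and $\ell\geq\ell'$, then $S(p,\ell)$ gives the same result whether or not $S(p,\ell')$ precedes it. If $c>0$, then $S(p',\ell')$ leaves $p$ $\ell$-open and does not affect the letter written at $p$. For $c>k$ the two reductions commute. For $c=k$, position $p'$ remains $\ell'$-open after $S(p,\ell)$, and the sequences $S(p,\ell),S(p',\ell')$ and $S(p',\ell'),S(p,\ell),S(p',\ell')$ have the same result.

Let $0<c<k$. The reductions commute unless $S(p,\ell)$ destroys the openness of $p'$. This can happen only through the relation $x_{p+k}\sim_{k-c}x_p$, which is required only if $k-c<\ell'$, and can be destroyed only if $c<\ell$. If both inequalities hold, the openness of $p$ gives $x_{p'}\sim_cx_{p'-k}$. Then $S(p',\ell')$ and $S(p',k-c)$ both write $x_{p'-k}$. We may use the second in place of the first, and it commutes with $S(p,\ell)$.

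\textbf{Case 2:} Two deletions. If the deleted intervals are disjoint, the deletions commute. Otherwise both shorten the same factor of period $k$, and their results are equal.

\textbf{Case 3:} $D(b)$ and a non-trivial $S(p,\ell)$, with results $x'$ and $x''$, respectively. Since $p$ is not a repeat, it lies outside the deleted interval. If $p+k$ also lies outside, then so does all of $[p,p+k]$, and the reductions commute. Otherwise $b=p+c$ with $1\leq c\leq k$.

If $\ell\leq c$, then $S(p,\ell)$ applies to $x'$. In $x''$, position $p+k$ is $\ell$-open, and $S(p+k,\ell)$ makes it a repeat again. Applying $D(b)$ then gives the same string. If $\ell>c$, then $p$ is $k$-open in $x''$, because positions $p+c,\dots,p+k-1$ are repeats. By Lemma~\ref{lem:moves} we may delete positions $p,\dots,p+k-1$ from $x''$. The result is $x'$, since $x_{p+k}\dots x_{b+k-1}=x_p\dots x_{b-1}$.
\end{proof}

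The irreducible string given by Lemma~\ref{lem:root} is the \emph{root} of $x$.

\begin{theorem}
\label{th:root}
Two padded strings have a common descendant in $\cN(\{k\},j,j')$ if and only if their roots are equal.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:moves}, any step can be undone by reductions, so by Lemma~\ref{lem:root} it preserves the root. Conversely, each string is in the class of its root, and Lemma~\ref{lem:equiv} applies.
\end{proof}

\subsection{Optimal Codes and the Coding Capacity}

\begin{construction}
\label{con:one}
Let $n\geq k$. Take every irreducible string $z$ that starts with $0^r$ and satisfies $k\leq\abs{z}\leq n+r$ and $\abs{z}\equiv n+r\pmod k$. Append copies of its last $k$ letters until the length is $n+r$, and remove the first $r$ letters. Let $C$ be the set of resulting strings.
\end{construction}

To decode, we prepend $0^r$, compute the root, and extend it as in the construction. By Lemma~\ref{lem:root}, this takes time polynomial in the received length.

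Let $I(n)$ be the number of irreducible strings of length $n\geq k$, and put $I(n)=0$ for $n<k$. Whether a reduction changes a string is determined by a factor of length at most $2k$. Form the directed graph whose vertices are the irreducible strings of length $2k-1$, with one edge from prefix to suffix for each irreducible string of length $2k$. Let $\lambda=\lambda(q,k,r,s)$ be the maximum of $1$ and the spectral radius of this graph.

\begin{theorem}
\label{th:capacity}
The code $C$ is optimal for $\cN(\{k\},j,j')$, and
\[
\abs{C}=q^{-r}\sum_{i\geq0}I(n+r-ik).
\]
For every finite non-empty set $\cT$ of rules of length $k$, with parameters $j,j'$, the set $C$ is a code for $\cT$ whose size is within a factor $n^{O(1)}$ of optimal, and
\[
R(\cT)=R(\cN(\{k\},j,j'))=\log_q\lambda(q,k,k-j,k-j').
\]
\end{theorem}

\begin{proof}
Reductions preserve the first $k$ letters and the length modulo $k$. By Theorem~\ref{th:root}, $C$ therefore contains exactly one string from each class that meets $\Z_q^n$. The same holds with any of the $q^r$ dummy prefixes in place of $0^r$, which gives the formula. Irreducible strings of length at least $2k-1$ correspond to walks in the graph, so $c\lambda^n\leq\abs{C}\leq n^{O(1)}\lambda^n$ for some $c>0$. The remaining claims follow from Theorem~\ref{th:reduction}.
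\end{proof}

We next decide when $\lambda>1$. Let $\mu_Q(L)$ be the exponential growth rate of the $Q$-ary strings with no $L$ consecutive zeros. It is the positive root of $z^L=(Q-1)(z^{L-1}+\dots+1)$. For $Q\geq2$ we have $\mu_Q(1)=Q-1$, and $\mu_Q(L)$ increases strictly to $Q$.

If $q=2$, then $\approx$ relates all letters, so replacing $r$ by $s$ changes none of the relations $\sim_i$. We make this replacement in the next statement.

\begin{corollary}
\label{cor:half}
Let $\mathcal C$ be $\cN(\{k\},j,j')$, or a finite non-empty set of rules with these parameters. Put $s=k-j'$, and put $r=k-j$ if $q>2$ and $r=s$ if $q=2$. Let $Q=q$ if $r=s$, and $Q=q/2$ if $r<s$.
\begin{enumerate}
\item If $2r>k$, then $A(n;\mathcal C)$ is bounded.
\item If $2r=k$, then $R(\mathcal C)=\log_q(Q-1)$.
\item If $0<2r<k$, then $R(\mathcal C)\geq\log_q\mu_Q(k-2r+1)>0$.
\item If $r=s=0$, then $R(\mathcal C)=\log_q\mu_q(k)$. If $r=0<s$, then $R(\mathcal C)\geq\log_q\mu_{q-1}(k)>0$, and the first inequality is an equality when $s=k$.
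\end{enumerate}
\end{corollary}

\begin{proof}
All positions below are at least $k$.

1. Here $k-r+1\leq r$, so every position followed by at least $k-r$ letters is $(k-r+1)$-open. Since $\sim_{r-1}$ relates all letters, such a position is a repeat in any irreducible string. There cannot be $k$ consecutive repeats, so there are finitely many irreducible strings. Now use Theorems~\ref{th:root} and~\ref{th:reduction}.

2. The relation $\sim_r$ has $Q$ classes. Call $p$ \emph{fresh} if $x_p$ is the smallest letter of a $\sim_r$-class that does not contain $x_{p-k}$. Disregard the last $r$ positions of an irreducible string. Every remaining position is $r$-open, and hence is a repeat or fresh. If $p$ were fresh and $p+r$ a repeat, then $S(p,r+1)$ would change $x_p$. So within each residue class modulo $r$, the repeats precede the fresh positions. This gives $I(n)=O(n^r(Q-1)^n)$. Conversely, a string in which all positions are fresh has no $(r+1)$-open position and is irreducible. Thus $I(n)\geq(Q-1)^{n-k}$.

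3. Use only the smallest letters of the $Q\geq2$ classes of $\sim_r$, and forbid $k-2r+1$ consecutive repeats. A $(k-r+1)$-open position $p$ would make $p+r,\dots,p+k-r$ repeats, so there is none. The reductions $S(p,\ell)$ with $\ell\leq k-r$ change nothing, and no deletion applies. These strings are therefore irreducible, and their growth rate is $\mu_Q(k-2r+1)$.

4. If $s=0$, the irreducible strings are those without $k$ consecutive repeats. If $s>0$, then $q\geq4$. Impose the further condition that each position is a repeat or has $x_p\not\approx x_{p-k}$. A position of the second kind offers $q-2$ choices and is not $1$-open, so these strings are irreducible. When $s=k$, the reductions $S(p,1)$ show that there are no others.
\end{proof}

For $k\geq2$, palindromic and reverse-complement duplication have $r=k$, and part~1 gives the bounded code size of~\cite{YohSch}. The same part covers direct or inverted duplication across a non-empty spacer of fixed length. Part~4 contains the tandem capacity of~\cite{Jai17}, and the value $\log_q(q-2)$ of~\cite{YohSch} for $k=1$ and $q\geq4$. For $q\geq3$ and rules without complements, the corollary leaves just two possibilities: bounded code size, or capacity at least $\log_q(q-1)$.

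\section{Duplications of Several Lengths}
\label{sec:many}

We turn to $\cN(K,j)$ for a general $K$. The permitted filler lengths are $k-j$, $k\in K$. We denote their sum and their maximum by
\[
E\eqdef\sum_{k\in K}(k-j),\qquad h\eqdef\max K-j.
\]
For one length, the condition $2r>k$ reads $E>j$. We shall see that it keeps its meaning in this form. Let $k_1>\dots>k_t$ be the elements of $K$ that exceed $j$, and put $\eta_a\eqdef k_a-j-1$. Then $E=\sum_{a=1}^t(\eta_a+1)$.

We view a string as a walk in the de Bruijn graph, with vertices $\Z_q^j$ and edges $\Z_q^{j+1}$. A step of $\cN(K,j)$ is precisely the insertion of a closed walk whose length is in $K$. A closed walk of length $k_a$ corresponds to a cyclic word of that length. Its edges are the $k_a$ cyclic factors of length $j+1$, each of which omits $\eta_a$ consecutive letters.

Concatenation of walks respects $\cN$-classes. If $t\geq1$, every edge $e$ starts a closed walk $ew$ of length $k_1$, and $we$ is also such a walk. Thus every walk has an inverse up to equivalence, and the classes of closed walks at a vertex form a group.

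\subsection{The Case $E>j$}

\begin{theorem}
\label{th:collapse}
Let $q\geq2$ and $E>j$. Two strings of length at least $j$ have a common descendant in $\cN(K,j)$ if and only if they have the same first $j$ letters, the same last $j$ letters, and the same length modulo $\gcd K$. In particular,
\[
A(n;\cN(K,j))=q^{2j}\qquad\text{for }n\geq2j.
\]
\end{theorem}

\begin{proof}
Each step preserves the three quantities, so they are necessary. For sufficiency, let $G$ be the group of classes of closed walks at $0^j$, and let $\zeta\in G$ be the loop $0^{j+1}$. Then $\zeta^{\gcd K}=1$. Let $P_v$ be the walk from a vertex $v$ that appends $j$ zeros. For a walk $x$ from $v$ to $v'$, put $\gamma(x)\eqdef P_v^{-1}xP_{v'}\in G$. The map $\gamma$ is multiplicative. We show that $\gamma(e)\in\langle\zeta\rangle$ for every edge $e$. It follows that $\gamma(x)$ is determined by the length of $x$ modulo $\gcd K$, which proves the theorem.

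Call an edge \emph{bad} if $\gamma(e)\notin\langle\zeta\rangle$. An edge ending in $0$ has $\gamma(e)=\zeta$. Suppose a bad edge exists, and choose one with the fewest non-zero letters, say $a_1,\dots,a_\nu$ in this order. For $1\leq i\leq\nu$ and $b\in\Z_{\geq0}^\nu$ with $\sum_l(b_l+1)=j+1$, define the edge
\[
e(i,b)\eqdef0^{b_i}a_i\,0^{b_{i+1}}a_{i+1}\dots0^{b_{i+\nu-1}}a_{i+\nu-1},
\]
with indices modulo $\nu$. The chosen edge is $e(1,b^*)$ for some $b^*$. Let $\delta_i$ denote the $i$-th unit vector. We claim that if $e(i,b)$ is bad and $\eta\in\{\eta_1,\dots,\eta_t\}$, then
\begin{equation}
\label{eq:partner}
\text{there is $i'\neq i$ with $b_{i'}\geq\eta$ such that $e(i',\,b+\eta\delta_i-\eta\delta_{i'})$ is bad.}
\end{equation}
Indeed, the cyclic word $0^\eta e(i,b)$ has length in $K$, so the product of $\gamma$ over its edges is $1$. Hence it has a bad edge at a second location. That edge ends in a non-zero letter and, by minimality, contains all $\nu$ of them. The $\eta$ letters it omits are thus the first $\eta$ zeros before some $a_{i'}$ with $i'\neq i$, which is~\eqref{eq:partner}.

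Fix $1\leq\ell\leq t$, and let $J\eqdef\{1\}\cup\{i:b^*_i\geq\eta_\ell\}$. Let $S$ be the set of pairs $(i,b)$ for which $e(i,b)$ is bad, $i\in J$, and $b_l<\eta_\ell$ for all $l\notin J$. This set is finite and contains $(1,b^*)$. For $\eta\in\{\eta_1,\dots,\eta_\ell\}$, the partner~\eqref{eq:partner} of a pair in $S$ is again in $S$: the inequality $b_{i'}\geq\eta_\ell$ forces $i'\in J$, and coordinates outside $J$ do not change.

Consider the convex piecewise-linear function of a real variable
\[
\Phi(\eta)\eqdef\max_{(i,b)\in S}\Bigl(i\eta+\sum_{l=1}^\nu l\,b_l\Bigr).
\]
At each of $\eta_1,\dots,\eta_\ell$, a maximizing pair and its partner give the same value with different slopes. So $\Phi$ has at least $\ell$ corners, and hence at least $\ell+1$ slopes. All its slopes lie in $J$, so $\abs{J}\geq\ell+1$.

Thus, for every $\ell\leq t$, at least $\ell$ of the numbers $b^*_2,\dots,b^*_\nu$ are at least $\eta_\ell$. Sorting these numbers gives
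\[
j+1=\sum_{i=1}^\nu(b^*_i+1)\geq1+\sum_{\ell=1}^t(\eta_\ell+1)=1+E,
\]
contrary to $E>j$.
\end{proof}

\subsection{The Case $E\leq j$}

In this subsection $\min K>j$, $t=\abs{K}\geq2$, and $E\leq j$. Then $h-1=\eta_1>\dots>\eta_t\geq0$. Put $L\eqdef j+1-E\geq1$.

We construct signed pattern counts that no step can change. The cancellation is the one that makes a determinant with two equal rows vanish. Choose a \emph{head} $M\in\Z_q^L$ and a letter $c$, and set $M^{(0)}=M$ and $M^{(1)}=\dots=M^{(t)}=c$. For a permutation $\pi$ of $\{0,\dots,t\}$, let $i=\pi^{-1}(0)$ and define the pattern
\[
P_\pi\eqdef M^{(i)}\ {?}^{\eta_{\pi(i+1)}}\,M^{(i+1)}\ {?}^{\eta_{\pi(i+2)}}\,M^{(i+2)}\dots{?}^{\eta_{\pi(i+t)}}\,M^{(i+t)}.
\]
Indices are modulo $t+1$, and the symbol $?$ matches any letter. Each pattern has length $L+E=j+1$. For an edge $e$, let $F_{M,c}(e)$ be the sum of $\sgn\pi$ over the patterns $P_\pi$ that $e$ matches. For a walk, let $F_{M,c}$ be the sum over its edges. We also put
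\[
w_{M,c}\eqdef M\,0^{\eta_1}c\,0^{\eta_2}c\dots0^{\eta_t}c,
\]
which matches $P_{\mathrm{id}}$.

\begin{lemma}
\label{lem:cancel}
The function $F_{M,c}$ vanishes on every closed walk whose length is in $K$.
\end{lemma}

\begin{proof}
Take an occurrence of $P_\pi$ in a cyclic word of length $k_a=j+1+\eta_a$. It places $M^{(0)},\dots,M^{(t)}$ around the circle. The omitted gap, before $M^{(\pi^{-1}(0))}$, has length $\eta_a$, and so does the gap before $M^{(\pi^{-1}(a))}$. Reading the same placement from the end of the latter gap gives an occurrence of $P_{\pi'}$, where $\pi'$ is $\pi$ with the values $0$ and $a$ exchanged. This is a sign-reversing involution on occurrences.
\end{proof}

Finitely many such counts distinguish only polynomially many strings of length $n$. To obtain a positive rate, we also record the order in which the patterns appear. Call a set of pairs $(M,c)$ \emph{exclusive} if no cyclic word with length in $K$ contains patterns of two different pairs. In particular, no edge then matches patterns of two pairs. In the free group with one generator $\alpha_{M,c}$ for each pair, define
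\[
\Psi(e)\eqdef\prod_{(M,c)}\alpha_{M,c}^{F_{M,c}(e)},
\]
a product with at most one non-trivial factor. Extend $\Psi$ multiplicatively to walks.

\begin{lemma}
\label{lem:free}
For an exclusive set of pairs, $\Psi$ is constant on every $\cN$-class.
\end{lemma}

\begin{proof}
An inserted closed walk involves at most one generator, and its total exponent is $0$ by Lemma~\ref{lem:cancel}.
\end{proof}

\begin{construction}
\label{con:many}
Assume $2E+h\leq j$. Put $f\eqdef\lceil\log_qj\rceil+2$, and assume $L\geq f+3$. Let $\cM$ be the set of heads $1^f0\,d\,0$ of length $L$ in which the string $d$ does not contain $1^f$. The code consists of all concatenations of a given number of blocks $0^hw_{M,1}$, $M\in\cM$.
\end{construction}

\begin{theorem}
\label{th:positive}
Let $q\geq2$, $\min K>j$, $\abs{K}\geq2$, and $\cN=\cN(K,j)$.
\begin{enumerate}
\item If $E\leq j$ and $q\geq3$, then $A(n;\cN)$ grows at least linearly in $n$.
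\item If $E+h\leq j$, then $R(\cN)>0$.
\item If $2E+h\leq j$, then
\[
R(\cN)\geq1-\frac{E+h+\lceil\log_qj\rceil+5}{j+h+1}.
\]
When this bound is positive, Construction~\ref{con:many} has at least this rate and, for a fixed channel, can be decoded in linear time.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Take $M=2^L$, $c=1$, and $w=w_{M,c}$. In the string $0^j(w0^j)^a0^b$, any occurrence of a pattern must use all the non-zero letters of one copy of $w$, and this forces $\pi=\mathrm{id}$. So $F_{M,c}$ has the value $a$. By Lemma~\ref{lem:cancel}, different values of $a$ give different classes.

2. Now $L\geq h+1\geq3$. Use the pairs $(1^L,1)$ and $(0^L,0)$, with generators $\alpha$ and $\beta$. If a cyclic word with length in $K$ contains a pattern of $(c^L,c)$, then all the gaps, including the omitted one, are shorter than $h$. The word therefore has no run of $L$ letters different from $c$. So the two pairs are exclusive.

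Let $w=w_{1^L,1}$, and let $w'$ be $w$ with its last letter changed to $0$. Consider the cyclic words $w(01)^j0$ and $w'(01)^j0$. Since $\eta_t\leq h-2$, neither contains $0^L$. In each, the initial run is the only occurrence of $1^L$, as all other runs of ones have length at most $2$. Every occurrence of a pattern in the second word is also one in the first. An occurrence in the first word alone must use both the initial run and the last letter of $w$. Its edge is then $w$, which matches only $P_{\mathrm{id}}$. The two values of $F_{1^L,1}$ thus differ by $1$, and one of these closed walks has $\Psi=\alpha^a$ with $a\neq0$. Exchanging $0$ and $1$ gives a closed walk with $\Psi=\beta^a$.

The graph is strongly connected and walks have inverses, so there are closed walks at $0^j$ whose values are conjugates of $\alpha^a$ and $\beta^a$. Two elements of a free group either lie in a cyclic subgroup or freely generate a subgroup of rank two~\cite[Chapter I]{LynSch}. The first option is excluded, since our two elements have independent images in $\Z^2$. Replace the two walks by powers of a common length $\ell$. The $2^b$ concatenations of $b$ of these walks have distinct values of $\Psi$. By Lemma~\ref{lem:free}, $R(\cN)\geq(\log_q2)/\ell>0$.

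3. The claimed bound equals $(L-f-3)/(j+h+1)$, so we may assume $L>f+3$. A head in $\cM$ ends with $0$ and contains $1^f$ only as its prefix. Hence two heads that start in different positions cannot overlap. Since $2L>j+h$, a cyclic word with length in $K$ contains at most one head. Thus the pairs $(M,1)$, $M\in\cM$, are exclusive.

As $f\geq3$, the only heads in a codeword are the intended ones. Each is preceded by $0^h$, so a pattern that uses it must start with it. The corresponding edge is $w_{M,1}$. It has exactly $t$ ones after the head, and so matches only $P_{\mathrm{id}}$. The value of $\Psi$ on a codeword is therefore the product of the generators $\alpha_{M,1}$ of its blocks, in order. By Lemma~\ref{lem:free}, the decoder recovers the blocks by computing $\Psi$ of the received string, cancelling inverse generators with a stack in one pass.

Finally, a union bound gives $\abs{\cM}\geq q^{L-f-2}(1-jq^{-f})\geq q^{L-f-3}$, and each block has length $j+h+1$.
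\end{proof}

\subsection{The Thresholds}

We first return to fixed rules.

\begin{corollary}
\label{cor:many}
Let $\cT$ be a regular set of rules with parameters $K,j,j'$. If $E>j$, then $A(n;\cT)$ is bounded. If all the rules are displacing and $\abs{K}\geq2$, then also:
\begin{enumerate}
\item For $q\geq3$ and rules without complements, $A(n;\cT)$ is bounded if and only if $E>j$.
\item If $E+h\leq j$, and either $q\geq4$ or no complements are used, then $R(\cT)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Every step of $\cN(K,j)$ is a step of $\cN(K,j,j')$, so the first claim follows from Theorems~\ref{th:collapse} and~\ref{th:reduction}. If all the rules are displacing, then $\min K>j$. Without complements $j'=j$, and Theorem~\ref{th:positive} applies directly. With complements, map each letter to its complementary pair. This turns every step of $\cT$ into a step of $\cN(K,j)$ over $q/2\geq2$ letters. A code for that channel lifts to a code for $\cT$ by choosing one letter from each pair.
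\end{proof}

\begin{example}
Let $q=4$, and consider duplication in which the first two letters of the copy are exchanged. For length $4$ alone, or length $5$ alone, the capacity is at least $\log_43$. If both lengths are allowed, then $j=2$ and $E=5$, and the code size is bounded.
\end{example}

Our last result concerns fillers of unknown length.

\begin{corollary}
\label{cor:sqrt}
Let $q\geq2$ and $j,\rho\geq1$. Consider the channel that replaces any factor $v$ of length $j$ by $vzv$, where $z$ is any string with $0\leq\abs{z}\leq\rho$.
\begin{enumerate}
\item If $\binom{\rho+1}{2}>j$, then optimal codes of length $n\geq2j$ have exactly $q^{2j}$ codewords.
\item If $\binom{\rho+3}{2}\leq j$, then the coding capacity is positive.
\item If $j\to\infty$ and $\rho=o(\sqrt j)$, then the coding capacity tends to $1$.
\end{enumerate}
In particular, as $j\to\infty$, the largest $\rho$ with positive capacity is $\sqrt{2j}+O(1)$.
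\end{corollary}

\begin{proof}
The channel is $\cN(K,j)$ with $K=\{j,\dots,j+\rho\}$, so $E=\binom{\rho+1}{2}$, and part~1 is Theorem~\ref{th:collapse}. Each of its steps is also a step of $\cN(K,j-1)$. For the latter channel $E=\binom{\rho+2}{2}$ and $h=\rho+1$, so $E+h=\binom{\rho+3}{2}-1$. Parts~2 and~3 follow from Theorem~\ref{th:positive}, with $j-1$ in place of $j$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

For a regular set of rules, the coding capacity over a given alphabet depends only on the duplication lengths and on two numbers that describe the end of the copy. This gave the exact capacity for every finite set of rules of one length. It also explains the vanishing capacity of reversed duplications: they displace the last letter of the copy. For displacing rules of several lengths, without complements and with $q\geq3$, we found the exact condition for bounded code size.

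Some questions remain. When $\abs{K}\geq2$, $\min K>j$, and $E\leq j$, we have only bounds on the capacity, and in the range $E\leq j<E+h$ we do not know whether it is positive. Our reduction does not cover sets that are not regular, such as exact tandem duplications of several lengths. Finally, rules that copy one source letter more than once can behave differently. The rule $ab\der ab\,aa$ displaces the last letter, yet it preserves the string obtained by cancelling equal adjacent letters in pairs, and so has positive capacity for $q\geq3$. A classification of such rules is open.

\end{document}
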